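# Asymmetric LinUCT: Additive Tree Search Converges to Pure Nash Equilibria in Non-Additive Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

LinUCT, the selection rule behind the multi-agent planner MALinZero, fits an additive model to the returns of $d^n$ joint actions, using a loss that charges more for underestimation than for overestimation. Its analysis assumes that the returns are additive. We ask what the rule converges to when they are not. We prove that with enough asymmetry it settles on a pure Nash equilibrium of every cooperative game without ties. Eventually it visits only that equilibrium and its $n(d-1)$ unilateral deviations. The proof needs no concentration bounds, so it extends to the whole search tree, which converges to a subgame-perfect equilibrium. For returns given by an arbitrary monotone mixing function, the regret is logarithmic. We also determine which deviations a linear representation is guaranteed to test. Among factored representations, the equilibrium guarantee holds if and only if the factors partition the agents. Enriching the additive model with overlapping factors destroys it.

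## 1 Introduction

Monte Carlo Tree Search (MCTS) treats action selection at each node as a bandit problem [2]. With $n$ agents and $d$ actions per agent, that bandit has $d^n$ arms. MALinZero, introduced by Tang, Chen and Lan [1], encodes joint actions as $n$-hot vectors and selects among them with a linear upper confidence bound, called LinUCT. Because an additive model cannot represent most games, it uses an asymmetric loss to keep good joint actions from being underestimated.

However, the regret analysis in [1] assumes additive returns, which is the case in which the asymmetry is not needed. For other returns the confidence set has no true parameter to contain. The fit depends on which joint actions were visited, and the visits depend on the fit. This leaves a basic question open: *when the game is not additive, does the search converge, and to what?*

In this work we answer the question for sufficiently asymmetric losses. The explanation is geometric. The $n$-hot vectors are the vertices of a product of simplices, whose edges are the unilateral deviations. Once one vertex receives most of the visits, the confidence bonus acts as a Euclidean norm on the directions leaving it. By the strict triangle inequality, an edge becomes worth exploring before any combination of edges does. The asymmetric loss makes one vertex dominate, and it prevents the exploration of an edge from spreading to other actions. The edges at that vertex are linearly independent, so none can be evaluated from the others and each must be tried. The rule therefore ends up performing a complete local search.

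Our contributions are the following.

- We prove that asymmetric LinUCT settles on a pure Nash equilibrium of every cooperative game without ties. This holds for a game-independent schedule whose weight ratio grows as $O(\ln^2 t)$, and for every sufficiently large fixed ratio.
- We obtain logarithmic regret under arbitrary monotone mixing, while keeping the regret bound of LinUCB for additive returns.
- We prove that the full tree search converges to a pure subgame-perfect equilibrium.
- We show that the guarantee is exact. Every strict equilibrium is a possible limit, and a factored representation protects an agent if and only if the agent belongs to exactly one factor.

## 2 Related Works and Background

A cooperative game is a function $R$ on joint actions $a=(a^1,\dots,a^n)\in[d]^n$, where $d\ge2$. A *unilateral deviation* changes the action of one agent. A joint action is a *pure Nash equilibrium* if no unilateral deviation increases $R$. It is *strict* if each one decreases $R$.

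**MARL with factorized representations.** QMIX [3] represents joint values by monotone mixing of per-agent utilities. Favoring high returns in cooperative learning goes back at least to Lauer and Riedmiller [4]. Weighted QMIX [5], which motivates the loss in [1], recovers the maximizer by a strongly weighted monotone projection of the full table of joint values. Tao et al. [6] study suboptimal stable points of factorized methods. We consider the smaller additive class, fitted only to the actions that the search selects, and prove global convergence.

**MCTS-based planning.** Amato and Oliehoek [7] use factored statistics in tree search. Their guarantees assume nearly factored values and conditions on the sampling policy, and do not cover the UCB sampling itself. NonZero [8] builds one-agent and two-agent deviations into its proposal rule. Algorithms for unimodal and factored bandits [9, 10] likewise make local comparisons by design. Here locality emerges from a global optimistic rule.

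**Misspecified linear bandits.** In dimension $m$, a uniform model error $\varepsilon$ adds a term of order $\varepsilon\sqrt m\,T$ to the regret, up to logarithms [11]. Liu et al. [12] obtain sublinear regret when each error is at most $\rho$ times the action's gap. They need $\rho=O(1/(m\sqrt{\ln T}))$ for LinUCB and $\rho=O(1/\sqrt m)$ for phased elimination. The closest work is that of Banerjee and Gopalan [13], who allow large errors provided that *every* weighted least-squares fit has the correct maximizer. Theorem 1 needs no such condition. Liu, Tan and Xu [14] relate the allocation of LinUCB to optimal design in a small-gap linear regime. The limits of Bayesian learners with wrong models are studied in [15].

Our proofs borrow two standard tools. One is the representation of a weighted least-squares solution as an average of basic solutions [16], also used in [13]. The other is the potential argument for online ridge regression [17].

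## 3 Asymmetric LinUCT for Non-Additive Returns

We first study a single node, then the tree, and then other representations. Complete proofs are in Appendix A.

### 3.1 The Selection Rule

**Actions.** Let $\mathcal A$ be a finite set of at least two vectors, each a vertex of $\operatorname{conv}\mathcal A$. We work in their linear span and write $\theta(a)=\langle\theta,a\rangle$. We assume that some vector $e$ has $e(a)=1$ for all $a\in\mathcal A$.

The *star* $\Gamma[a]$ consists of $a$ and its neighbors along edges of $\operatorname{conv}\mathcal A$. A neighbor $b$ is *essential* if it is not in the linear span of $\Gamma[a]\setminus\{b\}$. For $n$-hot actions, the neighbors are the unilateral deviations and every star is a basis. All neighbors are then essential.

**Returns.** The $k$-th visit to $a$ returns $X_{a,k}$. We call the array $(X_{a,k})$ the *return table*. Let $Q_{a,k}$ be the average of the first $k$ returns of $a$. Define the *floor* $\ell_{a,k}=Q_{a,k}-\omega_k$, where $\omega_k\ge0$ is a fixed sequence tending to zero. After $t$ rounds, $N_t(a)$ is the visit count of $a$, and $Q_t(a)$ and $\ell_t(a)$ are its current average and floor.

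**The rule.** Fix $\lambda>0$ and a nondecreasing schedule $\kappa_t\in[0,\infty]$, which may depend on past actions. Let $\hat\theta_t$ minimize

$$F_t(\theta)=\lambda\|\theta\|^2+\sum_{a:\,N_t(a)>0}N_t(a)\Big[\big(Q_t(a)-\theta(a)\big)^2+\kappa_t\big(\ell_t(a)-\theta(a)\big)_+^2\Big].\tag{1}$$

For $\kappa_t=\infty$ the floors are hard constraints. Put $V_t=\lambda I+\sum_{s\le t}A_sA_s^\top$ and $\nu_t(x)=\beta_t\|x\|_{V_t^{-1}}$. The next action is

$$A_{t+1}\in\arg\max_{a\in\mathcal A}U_t(a),\qquad U_t(a)=\hat\theta_t(a)+\nu_t(a).\tag{2}$$

A *run* is any sequence satisfying (2), with arbitrary tie-breaking.

For $\kappa_t=0$ this is LinUCB. For deterministic returns and $\omega_k=0$, (1) is the asymmetric quadratic objective of [1] with weight ratio $w_+/w_-=1+\kappa_t$. With noise, we apply the asymmetry to the average returns, so that it does not reward variance. We use unweighted counts in $V_t$.

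**Assumption 1 (Returns).** (i) $Q_{a,k}\to R(a)$ as $k\to\infty$. (ii) With $\ell_{a,\infty}=R(a)$, we have $\ell_{a,k}\ne\ell_{b,k'}$ for all $a\ne b$ and $1\le k,k'\le\infty$.

Part (ii) excludes ties. It holds for distinct deterministic payoffs with $\omega_k=0$, and almost surely for distinct means with independent atomless noise. In any game it can be enforced by adding to each action's returns an independent offset, drawn once from the uniform distribution on $[0,\varepsilon]$. An equilibrium of the perturbed game is an $\varepsilon$-equilibrium of the original.

**Assumption 2 (Radius).** The radius $\beta_t>0$ is a function of $A_1,\dots,A_t$, is nondecreasing in $t$, and tends to infinity uniformly over action sequences. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $\beta_t^2-\beta_s^2\le\varepsilon(t-s)+C_\varepsilon$ for all $s\le t$.

Assumption 2 is in force throughout. For $\delta\in(0,1)$ and $B\geq 0$, the standard choices are

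$$\beta_t=\sqrt{\ln\det(V_t/\lambda)+2\ln(1/\delta)}+\sqrt\lambda B,\qquad \omega_k=\sqrt{2\ln(2k^2|\mathcal A|/\delta)/k}.\tag{3}$$

This radius qualifies, because $\beta_t^2=\Theta(\ln t)$ and the $k$-th visit to an action increases $\beta_t^2$ by $O(1/k)$.

### 3.2 Convergence and Regret

A run *settles on* $a$ if $t-N_t(a)=O(\beta_t^2)$ and, from some time on, it selects only actions in $\Gamma[a]$. Since $\beta_t^2=o(t)$, the visit frequency of $a$ then tends to one. Constants in asymptotic statements may depend on the run.

Let $M_t=t-\max_aN_t(a)$. Call the schedule *growing* if $\kappa_t/(1+M_t)\to\infty$. The schedule $\kappa_t=M_t^2$ is growing by Lemma 2, and it uses no knowledge of the game.

**Theorem 1 [Convergence to a Pure Equilibrium].** *Under Assumption 1, every run with a growing schedule settles on some action $a^*$. Every essential neighbor $b$ of $a^*$ satisfies*
$$N_t(b)=\Theta(\beta_t^2)\qquad\text{and}\qquad R(b)<R(a^*).$$
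*For $n$-hot actions, $a^*$ is therefore a strict Nash equilibrium of $R$, and exactly $n(d-1)+1$ joint actions are selected infinitely often.*

With (3), the theorem shows that the schedule $M_t^2$ grows only as $O(\ln^2t)$.

**Proof sketch.** (i) The fit is Lipschitz in the averages, uniformly in the counts and in $\kappa_t$. We may therefore replace the averages by their limits.

(ii) Let $a^*$ have the highest limiting floor. Compare the fit with a linear function that lies above all floors and peaks at $a^*$. Each selection of another well-sampled action reduces the excess loss of this comparator by a constant. Hence $t-N_t(a^*)=O(\beta_t^2)$.

(iii) Between two visits to $a^*$, an action can be selected only if its estimate has not fallen. It was not underestimated at the start, so its returns cannot drive the estimate further up. A second comparator turns this into the statement that the fit moves by $o(1)$.

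(iv) All indices thus stay below $R(a^*)+o(1)$. The strict triangle inequality excludes non-neighbors, and the bonus of an essential neighbor stays bounded only if that neighbor is visited.

**Corollary 2 [Regret under Monotone Mixing].** *In Theorem 1 with $n$-hot actions, suppose $R(a)=\Phi(q_1(a^1),\dots,q_n(a^n))$, where $\Phi$ is nondecreasing in each argument. Then $a^*$ is the global optimum and*
$$\sum_{t\le T}\big(\max R-R(A_t)\big)=O(\beta_T^2).$$
*With (3), this is $O(\ln T)$.*

The asymmetry costs nothing in the usual bound for additive returns.

**Proposition 3 [Regret for Additive Returns].** *Let the actions be $n$-hot and let $R(a)=\theta^*(a)$ with $\|\theta^*\|\le B$. Suppose the noise is independent and $1$-subgaussian, $\lambda\ge n$, and (3) is used. For every schedule, with probability at least $1-2\delta$, the regret at every time $T$ is at most $\beta_T\sqrt{8T\ln\det(V_T/\lambda)}$.*

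The ratio need not grow if it is large enough for the instance. The visit counts can then be found exactly.

**Theorem 4 [Fixed Weight Ratio].** *Let the actions be $n$-hot and fix a return table satisfying Assumption 1.*

*(a) There is $\kappa_0<\infty$ such that every run with a constant $\kappa\in[\kappa_0,\infty)$ settles on a strict Nash equilibrium $a^*$. Each unilateral deviation $b$ from $a^*$ satisfies*
$$N_t(b)\sim\frac{\beta_t^2}{(R(a^*)-R(b))^2}.$$

*(b) For any constant $\kappa\in[0,\infty)$, the same conclusion holds for every run in which $\hat\theta_t$ converges to a vector with a unique maximizing action.*

### 3.3 From One Node to the Search Tree

Returns in a tree are neither independent nor stationary, because the nodes below are still learning. Theorem 1 asks only that their averages converge, so it applies at every level.

Consider a finite tree. At an internal node $s$, a joint action $a$ earns $r(s,a)$ plus centered integrable noise and leads to a random child. Different joint actions lead to different children. The noise and the child are drawn i.i.d. over visits to $(s,a)$, independently across pairs, from a law that does not depend on $r$.

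Each simulation runs from the root to a leaf. Every internal node runs its own copy of (1)–(2) on the discounted returns collected from that node onward. It uses $n$-hot actions, its own visit counter, the schedule $\kappa_t=M_t^2$, and a fixed tie-breaking order.

**Theorem 5 [Convergence of the Tree Search].** *For Lebesgue-almost every reward table $r$, almost surely there is a deterministic joint policy $\pi$ with the following properties.*

*(a) Every internal node $s$ that is visited infinitely often settles on $\pi(s)$. The average return at the root converges to the value of $\pi$.*

*(b) The policy $\pi$ is subgame perfect: from no node can an agent increase the expected return by changing its own policy.*

*(c) If the optimal action values at every node have the monotone form in Corollary 2, then $\pi$ is optimal.*

### 3.4 Which Deviations Are Tested

The conclusion of Theorem 1 cannot be strengthened by changing the weights.

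**Theorem 6 [Possible Limits].** *Let the returns be independent with $X_{a,k}\sim\mathcal N(R(a),1)$. Use the widths $\omega_k$ in (3), any schedule, and a fixed tie-breaking order.*

*(a) For $n$-hot actions and any $R$, the run settles on each strict Nash equilibrium with positive probability.*

*(b) For any $\mathcal A$, suppose $b\ne a$ is not an essential neighbor of $a$. Then there is an $R$ with distinct values, maximized at $b$, for which the run settles on $a$ with positive probability.*

The essential neighbors are thus exactly the alternatives that the limit is guaranteed to beat.

Richer formulations are suggested as future work in [1]. A natural one is a coordination hypergraph. Let $\mathcal G$ be a family of groups that covers the agents, with no group contained in another. Encode a joint action by concatenating the indicator vectors of its restrictions to the groups. The linear functions are then the sums $\sum_{G\in\mathcal G}q_G(a^G)$.

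**Corollary 7 [Factored Representations].** *A unilateral deviation of agent $i$ is an essential neighbor if and only if $i$ belongs to exactly one group. Consequently, in the setting of Theorem 6 with a growing schedule, the limit is almost surely a Nash equilibrium for every $R$ with distinct values if and only if $\mathcal G$ is a partition.*

## 4 Examples

**A monotone matrix game.** For $L>7$, let
$$R=\begin{pmatrix}0&-1&-4\\-2&-3&-L\end{pmatrix}.$$
The payoffs decrease along rows and columns, so Corollary 2 gives logarithmic regret.

An additive function whose errors are at most $\rho$ times the gaps must have $(1-\rho)L\le6(1+\rho)$. Thus $\rho\to1$ as $L\to\infty$, outside the range of [12]. The additive interpolant of the cells $(1,1),(1,3),(2,2),(2,3)$ assigns $L-7>0$ to the cell $(1,2)$. It has the wrong maximizer, so the game is also outside the robust region of [13].

**A chain of three agents.** Take binary actions and the groups $\{1,2\}$ and $\{2,3\}$. The feature vectors satisfy
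$$x_{010}=x_{110}+x_{011}-x_{111},$$
and all four are neighbors of $x_{000}$. The model can infer the value of the middle agent's deviation from the other three. By Theorem 6(b), the search can then settle on $000$ in a game whose optimum is $010$. With $n$-hot features and a growing schedule, this has probability zero.

## 5 Conclusions

With a sufficiently asymmetric loss, LinUCT finds a pure equilibrium however poorly the additive model fits. The same holds for the search tree built from it. The guarantee comes from the linear independence of the edges of the action polytope, which is why a more expressive model can lose it.

**Limitations:** The convergence results are asymptotic. No bound polynomial in $n$ can hold for all games, since finding a local optimum on the cube requires exponentially many queries [18]. We analyze exact minimization in (1) and exact selection in (2). The implementation in [1] instead fixes each sample's weight on arrival, rescales the bonus with a learned prior, and caps the number of children. For small fixed ratios, including plain least squares, Theorems 4(b) and 6 apply, but we have not proved or disproved global convergence.

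## A Proof of Theorems

### A.1 Proof of Theorem 1

**Setup.** For each vertex $a$, fix a vector $\psi_a$ with $\psi_a(a)=0$ and $\psi_a(b)\ge1$ for all other actions $b$. We use the standard fact that the cone generated by $\{b-a:b\in\mathcal A\}$ is pointed and that its extreme rays are the edge directions at $a$.

Since $V_t\succeq N_t(a)aa^\top$ and $F_t(\theta)-\|\theta\|_{V_t}^2$ is convex,
$$\nu_t(a)\le\frac{\beta_t}{\sqrt{N_t(a)}},\qquad F_t(\theta)-\min F_t\ge\|\theta-\hat\theta_t\|_{V_t}^2.\tag{4}$$
Cauchy–Schwarz gives, for $z\ne0$,
$$\nu_t(x)\ge\beta_t|z(x)|/\|z\|_{V_t}.\tag{5}$$
Lemmas 1–3 use only part (i) of Assumption 1.

**Lemma 1 (Stability).** *For fixed counts and fixed $\kappa\in[0,\infty]$, the minimizer of (1) is a Lipschitz function of the averages and floors. The Lipschitz constant depends only on $\mathcal A$. In particular, $\hat\theta_t$ is bounded uniformly over all runs and schedules on a given return table.*

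*Proof.* Consider a full-rank least-squares problem with row matrix $Z$, targets $y$ and nonnegative weights $w_i$. By Cramer's rule and the Cauchy–Binet formula [16], its solution is a convex combination of the vectors $Z_J^{-1}y_J$. Here $J$ ranges over the nonsingular square subsystems, and the coefficients are proportional to $\det(Z_J)^2\prod_{i\in J}w_i$. The solution is therefore linear in $y$, with norm bounded independently of the weights.

For finite $\kappa$, the minimizer of (1) solves the least-squares problem that retains only its active penalties. The rows of that problem are coordinate vectors and at most two copies of each action. Along a segment of data, the minimizer is continuous and agrees at each point with one of finitely many affine functions of uniformly bounded slope. It is therefore Lipschitz.

The hard constraints are feasible, since a large multiple of $e$ satisfies them. As $\kappa\to\infty$ the minimizer converges to the constrained one, which gives the case $\kappa=\infty$. Finally, zero data give the zero minimizer, and the averages and floors are bounded. ∎

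**Lemma 2 (Spanning).** *The actions selected infinitely often span the space. Hence $\lambda_{\min}(V_t)\to\infty$ and $M_t\to\infty$.*

*Proof.* Otherwise some $z\ne0$ is orthogonal to all of them, and $\|z\|_{V_t}$ is bounded. Choose an action $b$ with $z(b)\ne0$. By (5), $\nu_t(b)\ge c\beta_t$ for some $c>0$. By (4), $\nu_t(A_{t+1})=o(\beta_t)$. Since $\hat\theta_t$ is bounded, this contradicts (2). ∎

Theorem 4 will need estimates that are uniform over several runs. A *family* is either one infinite run, or a sequence of finite runs on the same return table whose lengths tend to infinity. In the next two lemmas, limits and the symbols $O$ and $o$ refer to $t\to\infty$, uniformly over the runs of length at least $t$.

**Lemma 3 (Exploration Along Edges).** *Suppose a family satisfies $t-N_t(a)=O(\beta_t^2)$. Let $u=u(t)$ be the largest time below $t$ with $A_{u+1}=a$.*

*(a) We have $t-u=O(\beta_t^2)$, $\nu_t(a)\to0$, and $V_t\succeq c\beta_t^2I$ for some $c>0$ and all large $t$. For all actions $b$ and all $u\le v\le t$,*
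$$U_v(b)\le\hat\theta_u(a)+\hat\theta_v(b)-\hat\theta_u(b)+o(1).\tag{6}$$

*(b) If also $\hat\theta_t-\hat\theta_u\to0$, then $\max_bU_t(b)=\hat\theta_t(a)+o(1)$. For large $t$, every maximizer of $U_t$ lies in $\Gamma[a]$.*

*(c) If a run settles on $a$, every essential neighbor has $\Theta(\beta_t^2)$ visits.*

*Proof.* (a) We have $t-u\le1+t-N_t(a)=O(\beta_t^2)=o(t)$. Assumption 2 gives $\beta_u/\beta_t\to1$, and (4) gives $\nu_t(a)\to0$.

Since $a$ maximizes $U_u$, every action satisfies $U_u(b)\le\hat\theta_u(a)+o(1)$. Thus $\nu_u$ is bounded on a spanning set, and $V_t\succeq V_u\succeq c\beta_t^2I$. Moreover,
$$\nu_v(b)\le(\beta_t/\beta_u)\,\nu_u(b)=\nu_u(b)+o(1).$$
Combining this with the bound on $U_u(b)$ gives (6).

(b) The first claim follows from (6) with $v=t$ and from $U_t(a)\ge\hat\theta_t(a)$.

Suppose some $b\notin\Gamma[a]$ maximizes $U_t$ along a sequence of runs and times with $t\to\infty$. Pass to a subsequence on which $\hat\theta_t\to\theta$ and $\beta_t^2V_t^{-1}\to H$. Put $\nu(x)=\sqrt{x^\top Hx}$, so that $\nu(a)=0$.

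Let $x\ne0$ satisfy $e(x)=0$. Then $x$ is not a multiple of $a$, so its component $z$ orthogonal to $a$ is nonzero. We have $\|z\|_{V_t}^2=O(\beta_t^2)$, and (5) gives $\nu(x)>0$. Thus $\nu$ is a Euclidean norm on $e^\perp$.

Put $g(x)=\theta(x)+\nu(x)$. By the first claim, $g(b'-a)\le0$ for every action $b'$, and $g(b-a)=0$. Write $b-a=\sum_j\alpha_j(b_j-a)$ with $\alpha_j>0$ and distinct neighbors $b_j$. Since $b$ is a vertex and not a neighbor, there are at least two terms, and they are not parallel. The strict triangle inequality gives
$$0=g(b-a)<\sum_j\alpha_j\,g(b_j-a)\le0,$$
a contradiction.

(c) For an essential neighbor $b$, choose $z$ with $z(b)=1$ that vanishes on the rest of the star. Then $c\beta_t^2\|z\|^2\le\|z\|_{V_t}^2=N_t(b)+O(1)$. The upper bound is part of the definition of settling. ∎

**Remark 1.** Suppose $\hat\theta_t$ converges to a vector $\theta$ with unique maximizer $a$. At late times, an action $b\ne a$ is selected only if $\nu_t(b)\ge(\theta(a)-\theta(b))/2$. By (4), $N_t(b)=O(\beta_t^2)$. Lemma 3(b) applies, so the run settles on $a$ and $\max_bU_t(b)\to\theta(a)$.

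**The limiting objective.** Consider a family whose runs share their first $t_1$ actions, and let $W$ be the set visited by then. Suppose that afterwards the runs select only from a set $S\subseteq W$, and that $\min_{b\in S}N_t(b)\to\infty$. Any single infinite run has this form, with $S$ the set of actions it selects infinitely often.

Put $\bar Q=\bar\ell=R$ on $S$. On $W\setminus S$, put $\bar Q=Q_{t_1}$ and $\bar\ell=\ell_{t_1}$. For $t\ge t_1$, let $\bar F_t$ be (1) with these averages and floors, and let $\bar\theta_t$ be its minimizer. By Lemma 1,
$$\bar\theta_t-\hat\theta_t\to0.$$

**Lemma 4 (Lock-In).** *In this situation, let $a$ maximize $\bar\ell$ on $W$. It is unique by Assumption 1(ii). Let $P=W$. If each run has a constant finite $\kappa$ and $a\in S$, we may instead take $P=S$. Suppose*
$$\hat\theta_t(b)\ge\bar\ell(b)-o(1)\qquad\text{for all }b\in P.\tag{7}$$
*Then $a\in S$, $t-N_t(a)=O(\beta_t^2)$, and $\hat\theta_t-\hat\theta_{u(t)}\to0$.*

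*Proof.* Call $\theta$ *dominating* if $\theta\ge\bar\ell$ on $P$. Define
$$D_t(\theta)=\bar F_t(\theta)-\min\bar F_t\ \ge\ \|\theta-\bar\theta_t\|_{V_t}^2 .$$

*Step 1: One round.* Let $t\ge t_1$, $b=A_{t+1}$ and $N=N_t(b)$. The penalty weights never decrease, and they change only on $P$. Hence
$$\bar F_{t+1}(\theta)\ge\bar F_t(\theta)+(\theta(b)-R(b))^2,$$
with equality for dominating $\theta$. Also $D_t(\theta)\ge N(\theta(b)-\bar\theta_t(b))^2$ for every $\theta$. Minimizing over the value $\theta(b)$ gives
$$\min\bar F_{t+1}\ge\min\bar F_t+\tfrac N{N+1}\big(\bar\theta_t(b)-R(b)\big)^2.$$
So every dominating $\theta$ satisfies
$$D_{t+1}(\theta)-D_t(\theta)\le\big(\theta(b)-R(b)\big)^2-\tfrac N{N+1}\big(\bar\theta_t(b)-R(b)\big)^2.\tag{8}$$

*Step 2: One action dominates the counts.* Put $h=\bar\ell(a)$ and $\theta^\dagger=he-3\eta\psi_a$. Choose $\eta>0$ so small that $\theta^\dagger\ge\bar\ell$ on all of $W$. Then $\theta^\dagger$ pays no penalty, so $D_{t_1}(\theta^\dagger)$ is bounded independently of $\kappa$. There are three kinds of later rounds.

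- If $b=a$, then $\theta^\dagger(a)=R(a)$, and $D_t(\theta^\dagger)$ does not increase by (8).
- Suppose $b\ne a$, $N_t(b)\ge\beta_t^2/\eta^2$, and $t$ is large. By (4) and (7), $\hat\theta_t(b)+\eta\ge U_t(b)\ge U_t(a)\ge h-o(1)$. Hence $\bar\theta_t(b)\ge h-2\eta\ge\theta^\dagger(b)+\eta$. Since $\theta^\dagger(b)\ge R(b)$ and $N\to\infty$, (8) shows a decrease of at least $\eta^2/2$.
- There are $O(\beta_t^2)$ other rounds up to time $t$, and each causes an increase of at most a constant.

As $D_t\ge0$, there are only $O(\beta_t^2)$ rounds of the second kind. Thus $t-N_t(a)=O(\beta_t^2)=o(t)$. It follows that $a\in S$ and $h=R(a)$. Furthermore,
$$N_t(a)\big(\bar\theta_t(a)-h\big)^2\le\bar F_t(\theta^\dagger)=O(\beta_t^2),$$
so $\bar\theta_t(a)\to h$.

*Step 3: The fit barely moves between visits to $a$.* Lemma 3(a) now applies. With $u=u(t)$, define
$$\varepsilon=|h-\bar\theta_u(a)|+\max_{b\in P}\big(\bar\ell(b)-\bar\theta_u(b)\big)_+,\qquad\theta^\circ=\bar\theta_u+(h-\bar\theta_u(a))\,e+\varepsilon\psi_a.$$
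Then $\varepsilon=o(1)$ and $\theta^\circ-\bar\theta_u\to0$. The vector $\theta^\circ$ is dominating, equals $h$ at $a$, and is at least $\bar\theta_u$ at every other action.

Replace $\bar\theta_u$ by $\theta^\circ$ in $\bar F_u$. Both terms belonging to $a$ become zero, and no penalty increases. The remaining squares have total weight $O(\beta_t^2)$, and each changes by $o(1)$. Therefore $D_u(\theta^\circ)=o(\beta_t^2)$.

For $u\le v<t$, the selected action $b=A_{v+1}$ satisfies $U_v(b)\ge U_v(a)=h+o(1)$. By (6),
$$\bar\theta_v(b)\ge\theta^\circ(b)-o(1).$$
We also have $\theta^\circ(b)\ge R(b)$, and all these quantities are bounded. So the right side of (8), at time $v$ and with $\theta=\theta^\circ$, is at most $o(1)$, uniformly in $v$.

Summing over the $O(\beta_t^2)$ rounds from $u$ to $t$ gives
$$c\beta_t^2\|\theta^\circ-\bar\theta_t\|^2\le D_t(\theta^\circ)=o(\beta_t^2).$$
Hence $\bar\theta_t-\bar\theta_u\to0$, and so $\hat\theta_t-\hat\theta_u\to0$. ∎

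*Proof of Theorem 1.* We verify (7) with $P=W$. It is immediate when $\kappa_t=\infty$. Otherwise, let $a_t$ be a most visited action and put $\theta'=Q_t(a_t)e+C\psi_{a_t}$. For a large enough constant $C$, we have $\theta'\ge Q_t\ge\ell_t$ on all visited actions. The vector $\theta'$ pays no penalty and fits $a_t$ exactly. Thus, for each visited $b$,
$$\kappa_t\big(\ell_t(b)-\hat\theta_t(b)\big)_+^2\le F_t(\theta')=O(1+M_t).$$
The schedule is growing, so (7) follows.

By Lemmas 4 and 3(b), the run settles on the maximizer $a^*$ of $\bar\ell$. By Lemma 3(c), every essential neighbor $b$ has $\Theta(\beta_t^2)$ visits and hence belongs to $S$. Therefore $R(b)=\bar\ell(b)<\bar\ell(a^*)=R(a^*)$. ∎

### A.2 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* If agent $i$ does not maximize $q_i$, switching to a maximizer does not decrease $R$. Since the values of $R$ are distinct, it increases $R$. Every equilibrium therefore maximizes each $q_i$ and is a global optimum. The regret bound follows from $T-N_T(a^*)=O(\beta_T^2)$. ∎

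*Proof of Proposition 3.* By a union bound, with probability at least $1-\delta$ we have $\ell_{a,k}\le R(a)$ for all $a$ and $k$. Let $\theta_t^{\rm ls}$ be the ridge estimator. By [19, Theorem 2], with probability at least $1-\delta$ we have $\|\theta_t^{\rm ls}-\theta^*\|_{V_t}\le\beta_t$ for all $t$. Assume both events.

Up to a constant, $F_t(\theta)$ is $\|\theta-\theta_t^{\rm ls}\|_{V_t}^2$ plus a nonnegative penalty that vanishes at $\theta^*$. By (4),
$$\|\theta^*-\hat\theta_t\|_{V_t}^2\le F_t(\theta^*)-\min F_t\le\|\theta^*-\theta_t^{\rm ls}\|_{V_t}^2\le\beta_t^2.$$
Optimism then bounds the regret of round $t$ by $2\nu_{t-1}(A_t)$. Since $\lambda\ge n$, each $g_t=\|A_t\|^2_{V_{t-1}^{-1}}$ is at most one. Hence $\sum_{t\le T}g_t\le2\sum_{t\le T}\ln(1+g_t)=2\ln\det(V_T/\lambda)$. Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of Theorem 4

*Step 1: Runs confined to a star.* Suppose a run with constant finite $\kappa$ selects only from $\Gamma[a]$ between times $t_1$ and $t$, and has visited all of it. The star is a basis. For $b\in\Gamma[a]$, differentiate (1) in the direction of the dual basis vector of $b$. Apart from $b$, only the ridge term and the at most $t_1$ visits outside the star contribute. By Lemma 1,
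$$N_t(b)\,\Big|Q_t(b)-\hat\theta_t(b)+\kappa\big(\ell_t(b)-\hat\theta_t(b)\big)_+\Big|\le C(1+\kappa),$$
with $C$ independent of $t$ and $\kappa$. Since $\ell_t\le Q_t$, it follows that
$$\big(\ell_t(b)-\hat\theta_t(b)\big)_+\le\frac C{N_t(b)},\qquad|Q_t(b)-\hat\theta_t(b)|\le\frac{C(1+\kappa)}{N_t(b)}.\tag{9}$$

*Step 2: The counts.* Suppose an infinite run with constant finite $\kappa$ satisfies the hypotheses of Lemma 3(b). It settles on $a$, and every neighbor has $\Theta(\beta_t^2)$ visits. By (9), $\hat\theta_t\to R$ on the star.

Eventually $V_t$ differs from $\sum_{b\in\Gamma[a]}N_t(b)bb^\top$ by a fixed matrix. Hence $\nu_t(b)\sim\beta_t/\sqrt{N_t(b)}$, which is bounded away from zero for each neighbor $b$.

Put $\Delta=R(a)-R(b)$. Lemma 3(b) gives $\nu_t(b)\le\Delta+o(1)$. Thus $\Delta>0$ and $\liminf N_t(b)\Delta^2/\beta_t^2\ge1$. Whenever $b$ is selected, $\nu_t(b)\ge\Delta-o(1)$. Between its selections, $N_t(b)/\beta_t^2$ does not increase. This gives the matching upper limit, so the conclusion of the theorem holds for the run. By Remark 1, this proves (b).

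*Step 3: Large ratios.* If (a) fails, there are failing runs with constants $\kappa^{(j)}\to\infty$. Pass to a subsequence along which the action in each round is eventually constant. For fixed counts, the minimizer of (1) converges as $\kappa\to\infty$. The limiting action sequence is therefore a run for $\kappa=\infty$.

By the proof of Theorem 1, this limit run has $S=\Gamma[a]$ after some time $t_1$, where $a$ maximizes $\bar\ell$. Discard finitely many $j$, so that all the runs share its first $t_1$ actions.

Suppose infinitely many runs leave $S$ after $t_1$. Truncate each just before it first does so. The truncated runs are finite and converge to the limit run. Their lengths therefore tend to infinity, and $\min_{b\in S}N_t(b)\to\infty$ uniformly over this family. The first bound in (9) gives (7) with $P=S$. By Lemmas 4 and 3(b), the next action of every sufficiently long truncated run lies in $S$. This is a contradiction.

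Some failing run thus stays in $S$ forever. Since $S$ is a basis, Lemma 2 shows that the run visits every member infinitely often. By (9), Lemma 4 applies to this single run with $P=S$. Step 2 then shows that it does not fail, a contradiction. ∎

### A.4 Proof of Theorem 5

Draw all noise and transitions in advance. For each node $s$, this defines the infinite sequence of returns of successive simulations started at $s$. The actual search uses an initial segment of it.

We prove by induction from the leaves that, for almost every $r$ and almost surely, the averages of this sequence converge to a number $v(s)$. At leaves, $v=0$.

At an internal node $s$, the induction hypothesis and the strong law of large numbers give Assumption 1(i), with
$$R_s(a)=r(s,a)+\gamma\sum_{s'}\Pr(s'\mid s,a)\,v(s'),$$
where $\gamma$ is the discount factor.

Each quantity $\ell_{a,k}-r(s,a)$ depends only on the random draws and on the rewards strictly below $s$. Given these, each of the countably many ties in Assumption 1(ii) confines $r(s,\cdot)$ to a hyperplane. By Fubini's theorem, Assumption 1(ii) holds for almost every $r$, almost surely.

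By Theorem 1, the run at $s$ settles on a Nash equilibrium $\pi(s)$ of $R_s$. Its average return converges to $v(s)=R_s(\pi(s))$. This completes the induction and identifies $v$ and $R_s$ as the value and action values of $\pi$. Part (a) follows.

For (b), fix the policies of all agents but one. At every node, the remaining agent is greedy with respect to the action values of $\pi$. By backward induction its policy is optimal against the others.

For (c), suppose $v$ is the optimal value at all children of $s$. Then $R_s$ is the optimal action-value function, and $\pi(s)$ maximizes it by Corollary 2. Induction completes the proof. ∎

### A.5 Proof of Theorem 6

*Step 1: Linear means.* Suppose the means are $\theta(\cdot)$, with unique maximizer $a$. Let $E$ be the event that all averages converge to their means and no floor exceeds its mean. Then $\Pr(E)\ge1-\delta>0$.

On $E$, the limiting objective $\bar F_t(\theta)$ is constant for $t\ge t_1$. By (4), $\|\theta-\bar\theta_t\|_{V_t}$ is bounded. Lemmas 1 and 2 give $\hat\theta_t\to\theta$. By Remark 1, the run settles on $a$ and $\max_cU_t(c)\to\theta(a)$.

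*Step 2: Change of measure.* Suppose that on $E$ every action in a set $Z$ is visited finitely often. For some $K$, with positive probability the run settles on $a$ and visits each action of $Z$ at most $K$ times.

This event depends only on the first $K$ returns of each action in $Z$ and on the returns of the other actions. Changing the means on $Z$ replaces the law of these variables by an equivalent law. The event therefore keeps positive probability whatever the means on $Z$ are.

For (a), let $\theta$ interpolate $R$ on the star of a strict equilibrium $a$. Then $a$ is the unique maximizer of $\theta$. Take $Z=\mathcal A\setminus\Gamma[a]$.

For (b), it suffices to find a linear $\theta$ with distinct values, maximized at $a$, for which $b$ is visited finitely often on $E$. We then take $Z=\{b\}$ and raise its mean. If $b$ is not a neighbor, any such $\theta$ works by Step 1.

*Step 3: A neighbor that is not essential.* Choose a facet of $\operatorname{conv}\mathcal A$ that contains $a$ but not $b$. Let $\phi$ be linear and nonnegative on $\mathcal A$, vanishing there exactly on this facet. The actions in the facet span $\ker\phi$.

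Since $b$ is in the span of the rest of the star, another neighbor $b'$ has $\phi(b')>0$. Put
$$x=\frac{b-a}{\phi(b)},\qquad x'=\frac{b'-a}{\phi(b')},\qquad y=x-x'\in\ker\phi.$$

The vectors $x$ and $x'$ span distinct extreme rays of the cone at $a$, so $x'-x$ is outside that cone. By separation and a small perturbation, there is a linear $\psi$ with $\psi(y)>0$ that vanishes at $a$ and takes distinct positive values on the other actions. Set $\theta=-\phi-\varepsilon\psi$. For small $\varepsilon>0$, it has distinct values and is maximized at $a$.

Suppose $b$ is selected infinitely often in some outcome in $E$. Along these times, pass to a subsequence with $\beta_t^2V_t^{-1}\to H$, and put $\nu(z)=\sqrt{z^\top Hz}$. Then $Ha=0$. By Step 1,
$$\nu(c)\le\phi(c)+\varepsilon\psi(c)\quad\text{for all }c\in\mathcal A,$$
with equality at $b$. Hence
$$\nu(x)^2-\nu(x')^2\ge(1+\varepsilon\psi(x))^2-(1+\varepsilon\psi(x'))^2\ge2\varepsilon\psi(y).\tag{10}$$
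The same bound, applied to the actions in the facet, gives $\nu(z)\le C\varepsilon\|z\|$ on $\ker\phi$. Here $C$ depends only on $\mathcal A$, $\phi$ and $\psi$.

Let $\zeta_t=\beta_t^2V_t^{-1}y$. Then
$$0=\phi^\top V_t\zeta_t=\lambda\langle\phi,\zeta_t\rangle+\sum_{c:\,\phi(c)>0}N_t(c)\,\phi(c)^2\,\zeta_t\big(c/\phi(c)\big).$$
Divide by $\sum_cN_t(c)\phi(c)^2$, which tends to infinity, and pass to a further subsequence. We obtain $p^\top Hy=0$ for some convex combination $p$ of the points $c/\phi(c)$.

Both $x-p$ and $y$ lie in $\ker\phi$, with norms bounded independently of $\varepsilon$ and of the outcome. Therefore
$$\nu(x)^2-\nu(x')^2=2(x-p)^\top Hy-\nu(y)^2\le2\nu(x-p)\,\nu(y)=O(\varepsilon^2).$$
For small $\varepsilon$ this contradicts (10). So $b$ is visited finitely often on $E$. ∎

### A.6 Proof of Corollary 7

The feature vectors are distinct $0/1$ vectors with a constant coordinate sum, so they satisfy the conditions of Section 3.1. Call two agents adjacent if they share a group. Fix $a$. For a joint action $x\ne a$, let $I(x)$ be the set of agents on which $x$ differs from $a$.

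We first identify the neighbors of $a$, following the adjacency criterion for cut polytopes [20]. Let $I_1,\dots,I_k$ be the connected components of $I(x)$, and let $x_j$ agree with $x$ on $I_j$ and with $a$ elsewhere. Each group meets at most one component, so the feature vectors satisfy
$$x-a=\sum_j(x_j-a).\tag{11}$$
Thus $x$ is not a neighbor if $k\ge2$.

Suppose $k=1$. For a joint action $w$, count the agents $j$ with $w^j\notin\{a^j,x^j\}$. Add the number of adjacent pairs in $I(x)$ of which exactly one member plays as in $x$. This function belongs to the model, is nonnegative, and vanishes exactly at $a$ and $x$. So $x$ is a neighbor.

Now let $b$ be a unilateral deviation of agent $i$. It is essential exactly when some function in the model equals one at $b$ and zero on the rest of the star. By (11), the only candidate is
$$z(w)=\mathbf 1\{w^i=b^i\}\prod_{j\text{ adjacent to }i}\mathbf 1\{w^j=a^j\},$$
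and this function has the required values on the star.

If $i$ belongs to one group, then $z$ depends only on that group and belongs to the model. Otherwise, no group contains $i$ together with all its adjacent agents, because no group contains another. Take a mixed difference in the actions of all these agents. It vanishes for every function in the model, while it is nonzero for $z$ under a suitable choice of action pairs. So $z$ is not in the model.

This proves the first claim. The second follows from Theorems 1 and 6(b). ∎
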